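# Sharp Pivot Bounds for a Randomly Reweighted Lasso Homotopy on Arbitrary Designs, with Applications in Split Feasibility and Extreme Learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** The homotopy (LARS) method computes the Lasso path exactly, but it may need exponentially many steps. In this article, we multiply the terms of the $\ell_1$ penalty by independent random weights in $[1,1+\eta]$, $0<\eta\le1$, drawn from an explicit law. Consider any design with $N$ columns of norm at most one and any nonnegative convex loss with a 1-Lipschitz gradient. We prove that the expected number of support changes on the reweighted path, down to the level $\lambda$, is $O\big((\eta^{-1}\log N)^{3/2}J(\lambda)/\lambda^2\big)$, where $J(\lambda)$ is the unweighted optimal value. No rank, incoherence or eigenvalue condition is needed. For large $N$ and $\eta\ge N^{-1/8}$, no data-independent law of such weights improves the factor $(\eta^{-1}\log N)^{3/2}$. For sparse regression under a compatibility condition and a standard noise condition, the expected number of steps is linear in the sparsity up to logarithms. We apply the results to $\ell_1$-constrained split feasibility and to extreme learning machines.

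**MSC:** 90C25, 90C31, 62J07, 68Q87

**Keywords:** Homotopy method; Lasso path; Smoothed analysis; Split feasibility problem; Extreme learning machine

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $\mathcal A:\mathbb R^N\to\mathcal H$ be a linear operator with columns $h_1,\dots,h_N$. Given nonempty closed convex sets $\mathcal C\subseteq\mathbb R^N$ and $\mathcal Q\subseteq\mathcal H$, the split feasibility problem of Censor and Elfving [6] asks for

$$\beta\in\mathcal C\quad\text{with}\quad \mathcal A\beta\in\mathcal Q. \tag{1.1}$$

It is usually treated by Byrne's $\mathcal{CQ}$ algorithm [5] or its relaxed and self-adaptive variants [14, 22]. Recently, Ahmad and Kumam [1] equipped such a method with alternated inertia and a conjugate gradient-like direction, and used it to train extreme learning machines. In that application $\mathcal Q=\{y\}$, and $\mathcal C$ is an $\ell_1$ ball, as in the Lasso [19], or an $\ell_1$-$\ell_2$ hybrid ball.

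The application raises two difficulties. First, a good radius for $\mathcal C$ is not known beforehand; in [1] it is adjusted to the width and the activation function. One therefore needs a whole family of solutions. Second, the columns are outputs of random hidden nodes. They are numerous and may be strongly correlated, so conditioning assumptions are hard to justify.

We consider the family

$$J_w(\lambda)=\min_{\beta\in\mathbb R^N}\Big\{g(\mathcal A\beta)+\lambda\sum_{i=1}^Nw_i|\beta_i|\Big\},\qquad\lambda>0, \tag{1.2}$$

and write $J$ for $J_w$ when all $w_i=1$. Problem (1.1) with an $\ell_1$ ball corresponds to $g=\frac12\operatorname{dist}^2(\cdot,\mathcal Q)$, and the Lasso corresponds to $g=\frac12\|\cdot-y\|^2$.

For the Lasso, the homotopy method of Osborne et al. [17] and Efron et al. [9] solves the whole family exactly. Each step, or pivot, adds or removes one column. Few pivots are observed in practice, and Donoho and Tsaig [8] proved this for sparse noiseless signals and incoherent designs. However, Mairal and Yu [15] constructed paths with $(3^N+1)/2$ segments. In the spirit of smoothed analysis [18], Li and Singer [13] obtained bounds polynomial in the dimensions after adding Gaussian noise to every entry of the design. Other guarantees concern approximate paths [15, 21], for which an iterative solver is used between grid points. This leads to the question:

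*Can a small, data-independent change of the penalty make the exact path short for every design, with a bound that hardly depends on the number of columns?*

We answer it, with the optimal order, for the part of the path above any given level $\lambda$. Assume that $\|h_i\|\le1$ and that $g\ge0$ is convex with a 1-Lipschitz gradient. Let $K(\lambda)$ count the pivots at levels at least $\lambda$.

- For explicit independent weights in $[1,1+\eta]$, Theorem 3.9 bounds the expectation of $K(\lambda)$ by
$$C\Big(\frac{\log N}{\eta}\Big)^{3/2}\frac{J(\lambda)}{\lambda^2}. \tag{1.3}$$
For the Lasso, $J(\lambda)\le\|y\|^2/2$, and an orthonormal design can already need $\lfloor\|y\|^2/\lambda^2\rfloor$ pivots.
- For large $N$ and $\eta\ge N^{-1/8}$, the factor $(\eta^{-1}\log N)^{3/2}$ is optimal among all data-independent laws on $[1,1+\eta]^N$ (Theorem 3.11).
- Without reweighting, $K(\lambda)$ can be exponential in $N$ even when $\|y\|/\lambda\le4$ (Proposition 3.12).
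- For an $s$-sparse signal with compatibility constant $\kappa$, the expected number of pivots per halving of $\lambda$ above the noise level is $O(s\kappa^{-2}\eta^{-3}\log^3N)$ (Theorem 4.3).

The reweighting costs little. Every minimizer of (1.2) has unweighted objective value at most $(1+\eta)J(\lambda)$. Up to scaling its coordinates, it is also an exact unweighted solution for the columns $h_i/w_i$. To our knowledge, no earlier bound for an exact Lasso path on arbitrary designs is polylogarithmic in $N$.

Several ingredients have predecessors. Random penalty weights appear in the randomised Lasso of Meinshausen and Bühlmann [16], where they serve variable selection. In the dual problem they perturb the right-hand sides of linear constraints, as in the simplex analyses of Kelner and Spielman [10] and Bach et al. [2], whose bounds are polynomial in the dimension. Lemma 3.6 is a likelihood identity of the type known for stopping sets [24], and is related to the sampling method of Clarkson and Shor [7]. We combine it with the Gaussian PAC-Bayes argument for margins [11].

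The main new point is Lemma 3.7. The dual solution always moves orthogonally to the columns whose constraints are tight. We show that these columns behave like a random sample of the nearly tight ones. The motion is therefore almost orthogonal to most columns that could cause the next pivot.

## 2. Preliminaries

Throughout, $N\ge2$, and $C,c$ denote positive absolute constants whose values may change. A dot denotes differentiation with respect to the regularization level. For $I\subseteq[N]=\{1,\dots,N\}$, let $\Pi_I$ be the orthogonal projection onto $\operatorname{span}\{h_i:i\in I\}$.

**Lemma 2.1.** (see [3]) *If $g:\mathcal H\to[0,\infty)$ is convex with a 1-Lipschitz gradient, then*

$$\|\nabla g(x)-\nabla g(x')\|^2\le\langle\nabla g(x)-\nabla g(x'),x-x'\rangle,\qquad \|\nabla g(x)\|^2\le2g(x).$$

The next lemma is the Gaussian case of the Donsker–Varadhan inequality.

**Lemma 2.2.** *Let $\zeta$ be a standard Gaussian vector in a Euclidean space and let $f$ be bounded and measurable. For every vector $v$,*

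$$\mathbb E_\zeta f(\zeta+v)\le\tfrac12\|v\|^2+\log\mathbb E_\zeta e^{f(\zeta)}.$$

Indeed, apply Jensen's inequality to $\mathbb E_\zeta e^{f(\zeta)}=\mathbb E_\zeta e^{f(\zeta+v)-\langle\zeta,v\rangle-\|v\|^2/2}$.

**Lemma 2.3.** (area formula, see [12]) *If $q$ is an absolutely continuous real function on a compact interval and $\chi\ge0$ is Borel, then*

$$\int_{\mathbb R}\ \sum_{\tau:\,q(\tau)=x}\chi(\tau)\,dx=\int\chi(\tau)|\dot q(\tau)|\,d\tau.$$

**Lemma 2.4.** (see [15]) *For every $p\ge1$, there are an invertible $p\times p$ design and a response whose Lasso path has $(3^p+1)/2$ linear segments.*

For $g$ as in Lemma 2.1 and positive weights, (1.2) has a minimizer. Put $r=-\nabla g(\mathcal A\beta)$ and $u=r/\lambda$. Then $\beta$ is a minimizer exactly when

$$|\langle h_i,u\rangle|\le w_i,\qquad \beta_i\langle h_i,u\rangle=w_i|\beta_i|\qquad(i\in[N]). \tag{2.1}$$

We will see that $u=u(\lambda)$ does not depend on the minimizer. For the Lasso, (2.1) says that $u(\lambda)$ is the projection of $y/\lambda$ onto the polyhedron $\{u:|\langle h_i,u\rangle|\le w_i\ \forall i\}$. In that case $u$ is piecewise affine in $1/\lambda$, with finitely many pieces.

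**Definition 2.5.** Put $z_i=|\langle h_i,u\rangle|$, and call $S=\{i:z_i=w_i\}$ the *tight set*. A pair $(i,\tau)$ is a *pivot* if $i\in S(\tau)$ and some minimizer at level $\tau$ has $\beta_i=0$. The number of pivots with $\tau\ge\lambda$ is $K(\lambda)$.

## 3. Homotopy method and its complexity analysis

In this section, we state the method and prove matching bounds on its number of pivots. We make the following assumptions.

**Assumption 3.1.** (A1) $\|h_i\|\le1$ for all $i$.

(A2) $g:\mathcal H\to[0,\infty)$ is convex with a 1-Lipschitz gradient.

(A3) $\mathcal A$ and $g$ are fixed before the weights are drawn.

**Assumption 3.2.** Let $0<\eta\le1$ and $a=2\eta^{-1}\log(N+1)$. The weights are

$$w_i=1+a^{-1}\log(1+NE_i), \tag{3.1}$$

where the $E_i$ are independent standard exponential variables conditioned to be at most $N+2$. Thus $1\le w_i\le1+\eta$. Expectation for these weights is denoted by $\mathbb E_\eta$.

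For the Lasso, we run the method of [9, 17] with these weights.

---

**Algorithm 1** Randomly reweighted homotopy

**Initialization:** Choose a final level $\lambda>0$ and draw $w$ as in Assumption 3.2. Set $S=\emptyset$ and $\tau=+\infty$.

**Step 1.** Define $\beta(t)$ to be zero off $S$ and, with the stored signs $\varsigma_j$,
$$\beta_S(t)=(\mathcal A_S^*\mathcal A_S)^{-1}\big(\mathcal A_S^*y-t(\varsigma_jw_j)_{j\in S}\big).$$

**Step 2.** Find the largest $t\in[\lambda,\tau)$ at which either $\beta_j(t)=0$ for some $j\in S$, or $|\langle h_j,y-\mathcal A\beta(t)\rangle|=tw_j$ for some $j\notin S$. If there is none, record $\beta$ on $[\lambda,\tau)$ and stop.

**Step 3.** Record $\beta$ on $[t,\tau)$. In the first case, remove $j$ from $S$. In the second, add $j$ with $\varsigma_j=\operatorname{sign}\langle h_j,y-\mathcal A\beta(t)\rangle$. Set $\tau=t$ and return to Step 1.

---

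Assumption 3.1 is in force through Theorem 3.9. Write

$$V_w(\lambda)=J_w(\lambda)/\lambda^2,\qquad V(\lambda)=J(\lambda)/\lambda^2,\qquad\lambda_{\max}=\|\mathcal A^*\nabla g(0)\|_\infty .$$

If all $w_i\ge1$, there are no pivots above $\lambda_{\max}$. Since $g\ge0$, we have $J_w(\tau)\le(\tau/\lambda)J_w(\lambda)$ for $\tau\ge\lambda$. If $\lambda_{\max}>0$, then also $J(\lambda_{\max})=g(0)\ge\lambda_{\max}^2/2$. Hence

$$V_w(\tau)\le\frac\lambda\tau V_w(\lambda)\quad(\tau\ge\lambda),\qquad V(\tau)\ge\frac12\quad(0<\tau\le\lambda_{\max}). \tag{3.2}$$

Let $u^{(i)}$ be the vector $u$ for the problem with column $i$ deleted, and put $q_i=|\langle h_i,u^{(i)}\rangle|$. Neither depends on $w_i$. We begin with deterministic facts.

**Lemma 3.3.** *Let all $w_i\ge1$.*

*(i) The vector $u$ is unique and is continuous in $(\lambda,w)$.*

*(ii) We have $i\notin S$ if and only if $q_i<w_i$, and $(i,\lambda)$ is a pivot if and only if $q_i=w_i$. In both cases $u=u^{(i)}$. Every minimizer satisfies $|\beta_i|\ge\lambda(q_i-w_i)_+$.*

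*(iii) The curve $u$ is locally absolutely continuous. Wherever $\dot u$ exists, it is orthogonal to $h_j$ for all $j\in S$. Moreover,*

$$\int_\lambda^\infty\tau\|\dot u(\tau)\|^2\,d\tau\le6V_w(\lambda). \tag{3.3}$$

*Proof.* Let $\beta,\tilde\beta$ be minimizers for $(\lambda,w)$ and $(\tilde\lambda,\tilde w)$. By Lemma 2.1, and then by (2.1) applied to each term,

$$\|r-\tilde r\|^2\le\sum_j\langle h_j,r-\tilde r\rangle(\tilde\beta_j-\beta_j)\le\sum_j(\lambda w_j-\tilde\lambda\tilde w_j)(|\tilde\beta_j|-|\beta_j|). \tag{3.4}$$

Together with $\|\beta\|_1\le g(0)/\lambda$, this proves (i).

If $q_i\le w_i$, a minimizer of the reduced problem satisfies (2.1) for the full problem, so $u=u^{(i)}$. Conversely, a full minimizer with $\beta_i=0$ solves the reduced problem, so $q_i=z_i\le w_i$. This gives both equivalences in (ii).

Next, use the first inequality in (3.4) with $\tilde\beta$ a reduced minimizer at the same level. The terms with $j\ne i$ are nonpositive, so $\lambda\|u-u^{(i)}\|\le|\beta_i|$. This completes (ii).

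For (iii), choose a minimizer at each level and put $\nu(\tau)=\sum_iw_i|\beta_i(\tau)|$. For $\tau<\tau'$, (3.4) gives

$$\|r(\tau)-r(\tau')\|^2\le(\tau'-\tau)(\nu(\tau)-\nu(\tau')).$$

Thus $\nu$ is nonincreasing. By the Cauchy–Schwarz inequality, the increments of $r$ over disjoint subintervals of $[\lambda,\infty)$ of total length $\delta$ have total norm at most $\sqrt{\delta\nu(\lambda)}$. So $r$ is absolutely continuous, $\|\dot r\|^2\le-\dot\nu$ almost everywhere, and

$$\int_\lambda^\infty\|\dot r\|^2\,d\tau\le\nu(\lambda)\le\lambda V_w(\lambda).$$

We have $\tau\dot u=\dot r-u$, and Lemma 2.1 gives $\|u\|^2\le2V_w$. By (3.2),

$$\int_\lambda^\infty\tau\|\dot u\|^2d\tau\le2\int_\lambda^\infty\big(\|\dot r\|^2+\|u\|^2\big)\frac{d\tau}\tau\le6V_w(\lambda).$$

Finally, if $j\in S(\tau)$, then $\langle h_j,u(\cdot)\rangle$ has an extremum at $\tau$. This gives the orthogonality. ∎

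By (i) and (ii), on an interval without pivots the tight set is constant and is the support of every minimizer. Thus $K$ accounts for every entry into and exit from the support.

**Lemma 3.4.** *For the Lasso with independent weights $w_i\ge1$ having densities, almost surely $K(\lambda)$ is finite and Steps 1–3 compute the unique solution path on $[\lambda,\infty)$. Step 3 is executed exactly $K(\lambda)$ times.*

*Proof.* For each linearly dependent set of columns, fix a nontrivial relation $\sum_j c_jh_j=0$. If all these columns are tight, then $\sum_j\pm c_jw_j=0$ for some signs, which has probability zero. Hence the tight columns are independent at every level. Since $\mathcal A\beta=y-r$ is unique, so is $\beta$, and (2.1) gives the formula in Step 1.

The function $q_i$ has finitely many affine pieces in $1/\tau$. Almost surely $w_i$ avoids its values at the ends of those pieces. Then $q_i-w_i$ has finitely many zeros and changes sign at each, so every pivot changes the membership of $i$ in $S$.

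Suppose that $(i,\tau)$ and $(j,\tau)$ are both pivots, with $j\ne i$. Then $(j,\tau)$ is a pivot of the problem without column $i$. Such levels form a finite set independent of $w_i$, and almost surely $q_i\ne w_i$ on this set. So pivots occur one at a time, and Steps 2 and 3 follow them correctly. ∎

For the probabilistic analysis it is convenient to remove the conditioning in Assumption 3.2. From now on, $\mathbb P$ and $\mathbb E$ refer to (3.1) with unconditioned $E_i$. Then

$$\mathbb P(w_i>x)=e^{-\Lambda(x)},\qquad\Lambda(x)=\frac{(e^{a(x-1)}-1)_+}{N},\qquad\Lambda'\le a\Big(\Lambda+\frac1N\Big), \tag{3.5}$$

and $\Lambda'$ is nondecreasing. The event $B=\{\max_iw_i\le1+\eta\}$ has probability at least $1-Ne^{-N-2}\ge1/2$. Also, $\mathbb Ew_i\le2$ by Jensen's inequality. Consequently,

$$\mathbb E_\eta\Phi\le2\,\mathbb E[\Phi\mathbf 1_B]\quad(\Phi\ge0),\qquad\mathbb EV_w\le2V. \tag{3.6}$$

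The last inequality follows by inserting an unweighted minimizer in (1.2).

In the next three lemmas the level is fixed. We write

$$p_i=\Lambda(z_i),\qquad Z=\sum_{i=1}^Np_i,\qquad Y=1+|S|+Z.$$

The number $p_i$ measures how close column $i$ is to being tight.

**Lemma 3.5.** $\mathbb E|S|\le1+4aV$.

*Proof.* Let $F=1-e^{-\Lambda}$. By (3.5) and $\Lambda e^{-\Lambda}\le F$, we have $F'\le2aF$ wherever $F\ge1/N$. Therefore, for every $q\ge0$,

$$F(q)\le\frac1N+2a\int_0^qF(x)\,dx=\frac1N+2a\,\mathbb E(q-w_i)_+.$$

Given the other weights, $i\in S$ has probability $F(q_i)$. Lemma 3.3(ii) gives $\sum_i(q_i-w_i)_+\le V_w$. Sum over $i$ and use (3.6). ∎

Although $S$ and the $z_i$ depend on all the weights, they satisfy an exact exponential identity.

**Lemma 3.6.** *For deterministic bounded Borel functions $\phi_1,\dots,\phi_N$,*

$$\mathbb E\exp\Big(\sum_{i\in S}\phi_i(w_i)-\sum_{i=1}^N\int_0^{z_i}(e^{\phi_i}-1)\,d\Lambda\Big)=1. \tag{3.7}$$

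*Proof.* For $I\subseteq[N]$, let $u^I$ be the vector $u$ for the problem using only the columns in $I$. It depends only on $w_I$. Put $z_j^I=|\langle h_j,u^I\rangle|$ for all $j\in[N]$, and let $D_I=\{w_I:z_i^I=w_i\ \forall i\in I\}$. By (2.1),

$$S=I\quad\Longleftrightarrow\quad w_I\in D_I\ \text{ and }\ w_j>z_j^I\ \text{ for all }j\notin I,$$

and in that case $u=u^I$. Integrating out the weights off $I$ gives

$$\mathbb P(S=I,\ dw_I)=\mathbf 1_{D_I}\prod_{i\in I}\Lambda'(w_i)\,\exp\Big(-\sum_{j=1}^N\Lambda(z_j^I)\Big)\,dw_I. \tag{3.8}$$

Let $\tilde\Lambda_i(x)=\int_0^xe^{\phi_i}d\Lambda$, and let $\tilde{\mathbb P}$ be the law of independent weights with survival functions $e^{-\tilde\Lambda_i}$. Multiplying (3.8) by the exponential in (3.7) produces exactly the corresponding formula for $\tilde{\mathbb P}$. The expectation in (3.7) is therefore $\sum_I\tilde{\mathbb P}(S=I)=1$. ∎

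We now prove the key estimate. Its part (ii) holds for all directions at once, so it applies to directions that depend on the weights.

**Lemma 3.7.** *Fix $u_0\in\mathcal H$. There is a random variable $X\ge0$ with $\mathbb Ee^X\le4$ such that:*

*(i) $Z\le2|S|+2X$;*

*(ii) for every $v\in\mathcal H$, with an empty maximum read as zero,*

$$\sum_{i=1}^Np_i|\langle h_i,v\rangle|\le Z\max_{j\in S}|\langle h_j,v\rangle|+C(\sqrt Y+X)\|v\|;$$

*(iii) $|S|\le C(1+X+a^2\|u-u_0\|^2)$.*

*Proof.* For $I\subseteq[N]$, put

$$M(I)=\tfrac12\sum_{i\in I}p_i-|S\cap I|.$$

Taking $\phi_i\equiv-\mathbf 1_{\{i\in I\}}$ in (3.7) shows that $\mathbb Ee^{M(I)}\le1$ for each deterministic $I$.

Let $\zeta$ be a standard Gaussian vector in the span of the columns, independent of $w$. For integers $k\ge1$, let $I_k(\zeta)=\{i:|\langle h_i,\zeta\rangle|>k\}$. Put $\vartheta=1/(32a)$, and let $M'(\zeta)$ be the exponent in (3.7) for

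$$\phi_i(x)=\mathbf 1\big\{\big|x-|\langle h_i,u_0+\vartheta\zeta\rangle|\big|\le2\vartheta\big\}.$$

Define $X$ by

$$e^X=1+e^{M([N])}+\sum_{k\ge1}\frac{\mathbb E_\zeta e^{M(I_k(\zeta))}}{(k+1)^2}+\mathbb E_\zeta e^{M'(\zeta)}.$$

Then $\mathbb Ee^X\le4$, and $M([N])\le X$ gives (i).

For (ii), we may assume that $v$ is a unit vector in the span of the columns. Let $m=\max_{j\in S}|\langle h_j,v\rangle|\le1$. For $1\le x\le\sqrt Y$, set

$$\theta=x^{1/4},\qquad\rho=\sqrt Y\,x^{-3/4},\qquad k=\lceil\rho m+\theta\rceil .$$

Then $k\le\rho m+2\theta\le3\sqrt Y$. Lemma 2.2, applied with the weights fixed, gives

$$\mathbb E_\zeta M\big(I_k(\zeta+\rho v)\big)\le\tfrac12\rho^2+X+2\log(4\sqrt Y). \tag{3.9}$$

An index $j\in S$ can belong to $I_k(\zeta+\rho v)$ only if $|\langle h_j,\zeta\rangle|>\theta$. This has probability at most $2e^{-\sqrt x/2}$. On the other hand, let

$$L_x=\{i:|\langle h_i,v\rangle|>m+2x/\sqrt Y\}.$$

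For $i\in L_x$ we have $\rho|\langle h_i,v\rangle|>k$, so $i\in I_k(\zeta+\rho v)$ with probability at least $1/2$. Hence (3.9) yields

$$\frac14\sum_{i\in L_x}p_i\le2Ye^{-\sqrt x/2}+\frac12Yx^{-3/2}+X+2\log(4\sqrt Y).$$

The set $L_x$ is empty for $x\ge\sqrt Y$. Integrating, we obtain

$$\sum_ip_i|\langle h_i,v\rangle|\le Z\Big(m+\frac2{\sqrt Y}\Big)+\frac2{\sqrt Y}\int_1^{\sqrt Y}\sum_{i\in L_x}p_i\,dx\le Zm+C(\sqrt Y+X).$$

For (iii), apply Lemma 2.2 to $M'$ with the shift $\Pi_{[N]}(u-u_0)/\vartheta$. After this shift, each $i\in S$ has $\phi_i(w_i)=1$ whenever $|\langle h_i,\zeta\rangle|\le2$, which has probability at least $3/4$. Each $\phi_i$ is the indicator of an interval of length $4\vartheta$, so (3.5) gives

$$\int_0^{z_i}(e^{\phi_i}-1)\,d\Lambda\le8\vartheta a\Big(p_i+\frac1N\Big).$$

Therefore

$$\tfrac34|S|\le\tfrac14(Z+1)+512a^2\|u-u_0\|^2+X.$$

Substituting (i) proves (iii). ∎

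The next lemma converts these estimates into a count of pivots.

**Lemma 3.8.** *Let $G_\tau=\{\|\mathcal A^*u(\tau)\|_\infty\le2\}$. For $0<\lambda\le\lambda_{\max}$,*

$$\mathbb E_\eta K(\lambda)\le2a\int_\lambda^{\lambda_{\max}}\mathbb E\Big[\mathbf 1_{G_\tau}\sum_{i=1}^N\Big(p_i+\frac1N\Big)|\langle h_i,\dot u\rangle|\Big]d\tau .$$

*Proof.* Fix $i$ and condition on the other weights. Let $\chi_i(\tau)$ be the indicator of $\|\mathcal A^*u^{(i)}(\tau)\|_\infty\le2$. On $B$, each pivot $(i,\tau)$ satisfies $q_i(\tau)=w_i$ and $\chi_i(\tau)=1$. By Lemma 2.3, the expected number of levels with these two properties is

$$\int_\lambda^{\lambda_{\max}}\chi_i\,\Lambda'(q_i)\,e^{-\Lambda(q_i)}\,|\dot q_i|\,d\tau.$$

The factor $e^{-\Lambda(q_i(\tau))}$ is the conditional probability that $w_i>q_i(\tau)$. On that event, Lemma 3.3 gives $u=u^{(i)}$ in a neighbourhood of $\tau$. For almost every $\tau$, the integrand is thus at most the conditional expectation of $\mathbf 1_{G_\tau}\Lambda'(z_i)|\langle h_i,\dot u\rangle|$. Average over the other weights, sum over $i$, and use (3.5) and (3.6). ∎

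**Theorem 3.9.** *Let Assumptions 3.1–3.2 hold. For every $\lambda>0$,*

$$\mathbb E_\eta K(\lambda)\le C\Big(\frac{\log N}\eta\Big)^{3/2}\frac{J(\lambda)}{\lambda^2}.$$

*Proof.* We may assume that $\lambda\le\lambda_{\max}$. Fix $\tau\in[\lambda,\lambda_{\max}]$ and take $X$ from Lemma 3.7 with $u_0=0$. Since $\dot u$ is orthogonal to the tight columns, part (ii) of that lemma gives

$$\sum_i\Big(p_i+\frac1N\Big)|\langle h_i,\dot u\rangle|\le C(\sqrt Y+X)\|\dot u\|.$$

By Lemma 3.7(i), Lemma 3.5 and (3.2),

$$\mathbb E(\sqrt Y+X)^2\le C(1+\mathbb E|S|)\le CaV(\tau).$$

Lemma 3.8 and the Cauchy–Schwarz inequality now give

$$\mathbb E_\eta K(\lambda)\le Ca^{3/2}\Big(\int_\lambda^\infty V(\tau)\frac{d\tau}\tau\Big)^{1/2}\Big(\mathbb E\int_\lambda^\infty\tau\|\dot u\|^2d\tau\Big)^{1/2}.$$

The first integral is at most $V(\lambda)$ by (3.2). The last expectation is at most $12V(\lambda)$ by (3.3) and (3.6). Hence $\mathbb E_\eta K(\lambda)\le Ca^{3/2}V(\lambda)$. ∎

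We next show that the exponent $3/2$ is necessary. In the example, the dual solution slides along an ellipse. At least about $1/\sigma$ columns are in use at a time, and a typical one serves only on an arc of length about $\sqrt\sigma$.

Put $D=\operatorname{diag}(2,1)$, $y_0=(1,1)$ and $\epsilon=10^{-7}$. Consider the Lasso with response $(y_0,0)$ and columns $(v_i,e_i)$, where the $e_i$ are orthonormal. A *marked* index has $v_i=D(\cos\theta_i,\sin\theta_i)$ with $\theta_i\in[0,\pi)$. The other indices have $v_i=0$.

**Lemma 3.10.** *Let $0<\sigma\le\epsilon$, let $w_*$ and all $w_i$ lie in $[1,2]$, and put $d_i=(w_*-w_i)_+$. Divide $[0,\pi)$ into $\lceil\pi/\sqrt\sigma\rceil$ equal arcs. Suppose that*

*(a) each arc contains the angles of at least $14/\sigma$ marked indices with $w_i\le w_*$;*

*(b) $\sum_{i\text{ marked}}d_i^{3/2}\le\epsilon^{3/2}$.*

*Then at least $c\sigma^{-3/2}$ indices enter the support at levels $\tau\ge1/5$.*

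*Proof.* For $t=1/\tau\le5$, put $b=t\beta$ and $\xi=ty_0-\sum_ib_iv_i$, so that $u=(\xi,-b)$. Write $D\xi=\rho(\cos\varphi,\sin\varphi)$. By (2.1), unmarked coefficients vanish. For marked indices, $b_i\langle v_i,\xi\rangle\ge0$ and

$$|b_i|=\big(\rho|\cos(\theta_i-\varphi)|-w_i\big)_+. \tag{3.10}$$

Also, $\|b\|_1\le\langle t(y_0,0)-u,u\rangle\le t^2\|y_0\|^2/4\le13$.

If $\rho>w_*+3\sigma$, the indices supplied by (a) in the arc containing $\varphi$ modulo $\pi$ satisfy

$$|b_i|\ge(w_*+3\sigma)(1-\sigma/2)-w_*\ge\sigma.$$

This would give $\|b\|_1\ge14$. Hence $\rho\le w_*+3\sigma$, and $\xi$ is within $3\sigma$ of the ellipse $\mathcal E=\{x:\|Dx\|\le w_*\}$.

Let $\bar\xi$ be the projection of $ty_0$ onto $\mathcal E$. By (b), $d_i\le\epsilon$ for marked $i$. Therefore

$$\langle ty_0-\xi,\bar\xi-\xi\rangle\le\sum_i|b_i|(w_*-w_i)\le13\epsilon,\qquad\langle ty_0-\bar\xi,\xi-\bar\xi\rangle\le24\sigma.$$

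Adding gives $\|\xi-\bar\xi\|\le\sqrt{37\epsilon}\le1/200$.

When $ty_0\notin\mathcal E$, the projection is given by a multiplier $\varrho>0$:

$$\bar\xi=t(\mathrm{Id}+\varrho D^2)^{-1}y_0,\qquad t=w_*/\|D(\mathrm{Id}+\varrho D^2)^{-1}y_0\|.$$

Let $\varrho$ run from $1$ to $2$. Then $t\le18/\sqrt{13}<5$, and the slope of $D\bar\xi$ increases from $5/4$ to $3/2$. Its angle thus increases by more than $0.08$. Since $\|D\xi-D\bar\xi\|\le0.01$, the angle $\varphi$ sweeps an interval of length at least $1/20$. Throughout this range,

$$2\|b\|_1\ge\|ty_0-\xi\|\ge\varrho\|D^2\bar\xi\|-\tfrac1{200}\ge\tfrac12.$$

Let $U$ be the set of indices that are in the support for some $t\le5$. We have $1-\cos x\ge x^2/3$ for $|x|\le\pi/2$. So (3.10) shows that, for every swept angle $\varphi$,

$$\frac14\le\sum_{i\in U}\Big(3\sigma+d_i-\frac13\operatorname{dist}^2(\theta_i-\varphi,\pi\mathbb Z)\Big)_+.$$

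Integrating over a swept interval of length $1/20$ gives

$$\frac1{80}\le3\sum_{i\in U}(3\sigma+d_i)^{3/2}\le23\,\sigma^{3/2}|U|+5\epsilon^{3/2}.$$

This proves the claim. ∎

**Theorem 3.11.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ and $N^{-1/8}\le\eta\le1$, and let $1\le k\le\sqrt N$ be an integer. For every probability law of $w$ on $[1,1+\eta]^N$, there is a Lasso instance with $N$ linearly independent columns of norm at most one, and a level $\lambda$ with $\|y\|^2/\lambda^2=250k$, such that*

$$\mathbb E_wK(\lambda)\ge c\Big(\frac{\log N}\eta\Big)^{3/2}\frac{\|y\|^2}{\lambda^2}\ge c\Big(\frac{\log N}\eta\Big)^{3/2}\frac{J(\lambda)}{\lambda^2}.$$

*Proof.* We construct a random design whose law does not depend on $w$, and prove the bound on average over this design for each fixed $w$. Fubini's theorem then supplies one design for the given law.

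Let $\ell=\lfloor\log_{16}N\rfloor$, $\sigma=C_1\eta/\ell$ and $R=100\sigma^{-3/2}$, where $C_1\ge1$ is an absolute constant chosen below. For large $N$, we have $\sigma\le\epsilon$ and $R\le2^\ell$.

Take $k$ disjoint groups of $4^\ell$ indices. In each group, choose $j$ uniformly from $\{\ell+1,\dots,2\ell\}$. Mark each index of the group independently with probability $R2^{-j}$, and give it an independent uniform angle.

Consider one group and order its weights as $w_{(1)}\le w_{(2)}\le\cdots$. Put $\Delta_l=w_{(2^l)}-w_{(2^{l-1})}$ for $1\le l\le2\ell$, so that $\sum_l\Delta_l\le\eta$. Take $w_*=w_{(2^j)}$. For $i\le2^j$,

$$w_*-w_{(i)}\le\sum_{l\le j}\Delta_l\mathbf 1_{\{i<2^l\}}.$$

By Minkowski's inequality,

$$\Big(2^{-j}\sum_{i\le2^j}(w_*-w_{(i)})^{3/2}\Big)^{2/3}\le\Gamma_j:=\sum_{l\le j}2^{-2(j-l)/3}\Delta_l.$$

Since $\sum_j\Gamma_j\le3\eta$, at least half of the possible $j$ satisfy $\Gamma_j\le6\eta/\ell$. Condition on such a $j$.

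The sum in Lemma 3.10(b) has expectation at most

$$R(6\eta/\ell)^{3/2}=100(6/C_1)^{3/2}.$$

Choose $C_1$ so that this is at most $\epsilon^{3/2}/4$. Then (b) holds with probability at least $3/4$.

There are at most $4/\sqrt\sigma$ arcs. For each of them, the count in (a) is binomial with mean at least $25/\sigma$. By Chernoff's inequality, (a) fails with probability at most $4\sigma^{-1/2}e^{-2/\sigma}\le1/4$. Thus Lemma 3.10 applies to each group with probability at least $1/4$.

Take the orthogonal direct sum of the $k$ instances, and give any remaining indices unit columns orthogonal to everything else. The Lasso separates over the groups, so the expected number of pivots at levels at least $1/5$ is at least $ck\sigma^{-3/2}$. Finally, divide all columns and the level by $\sqrt5$. This enforces (A1), preserves the count, and gives $\|y\|^2/\lambda^2=250k$. ∎

The quantity $J(\lambda)/\lambda^2$ does not control the unweighted path.

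**Proposition 3.12.** *For every $p\ge1$, there is an unweighted Lasso instance with $2p$ columns of norm at most one, and a level $\lambda$, such that $\|y\|/\lambda\le4$ and $K(\lambda)\ge(3^p-1)/4$.*

*Proof.* Take the instance $(\mathsf X,y_1)$ of Lemma 2.4. Scale it so that its columns satisfy $\|x_i\|\le1$ and $\|\mathsf X^{-1}y_1\|_1\le1/2$. Each signed tight set occurs on an interval of levels on which the path is affine. Hence at least $(3^p+1)/2$ signed tight sets occur. Let $\mathcal P=\{\xi:\|\mathsf X^*\xi\|_\infty\le1\}$.

Now use the columns $(\pm x_i,1)$ and the response $(y_1,1)$. At level $1/t$, the vector $u=(\xi,\omega)$ is the projection of $t(y_1,1)$ onto

$$\{(\xi,\omega):\|\mathsf X^*\xi\|_\infty+|\omega|\le1\}.$$

On this set, $\langle y_1,\xi\rangle\le(1-|\omega|)/2$. It follows that $u=(0,1)$ at $t=2$. Testing the projection inequality with $(0,1)$ also gives $(t-\omega)(1-\omega)\le t/2$, so $\omega>0$ for all $t>0$.

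While $\omega<1$, the vector $\xi/(1-\omega)$ is the projection of $ty_1/(1-\omega)$ onto $\mathcal P$, and the new tight set records its signed tight set. By continuity, $t/(1-\omega)$ takes every positive value for $t\le2$. So at least $(3^p+1)/2$ tight sets occur, whereas $K$ pivots allow at most $2K+1$. Dividing the columns and the level by $\sqrt2$ completes the proof. ∎

## 4. Applications

In this part, we apply the results to split feasibility, extreme learning machines and sparse regression. The weights satisfy Assumption 3.2 and are drawn independently of the data.

**Corollary 4.1.** *Let (A1) hold, and suppose that (1.1) is consistent for $\mathcal C=\{\|\beta\|_1\le\mu\}$, where $\mu>0$. For $\varepsilon>0$, take $g=\frac12\operatorname{dist}^2(\cdot,\mathcal Q)$ and $\lambda=\varepsilon^2/(4\mu)$. Every minimizer of (1.2) satisfies*

$$\|\beta\|_1\le(1+\eta)\mu,\qquad\operatorname{dist}(\mathcal A\beta,\mathcal Q)\le\varepsilon.$$

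*Moreover, $\mathbb E_\eta K(\lambda)\le Ca^{3/2}\mu^2/\varepsilon^2$. If $\mathcal Q=\{y\}$, this bounds the expected number of pivots of Algorithm 1.*

*Proof.* Inserting a solution of (1.1) in (1.2) gives $J(\lambda)\le\lambda\mu$ and $J_w(\lambda)\le(1+\eta)\lambda\mu\le\varepsilon^2/2$. The second bound gives the two inequalities. The first, with Theorem 3.9 and Lemma 3.4, gives the count. ∎

Next, consider a scalar-output extreme learning machine as in [1], with training data $(x_j,T_j)$, $j=1,\dots,n$. Its hidden layer matrix is $\mathsf H_{ji}=\mathcal F(\langle\omega_i,x_j\rangle+b_i)$. For a fixed $\gamma\ge0$, the reweighted $\ell_1$-$\ell_2$ model is

$$\min_\beta\ \frac1{2n}\|\mathsf H\beta-T\|^2+\frac\gamma2\|\beta\|^2+\lambda\sum_iw_i|\beta_i|. \tag{4.1}$$

**Corollary 4.2.** *Suppose that $|T_j|\le1$ and $|\mathcal F|\le1$, as for the Sigmoid and Radbas activations. For all training inputs and hidden parameters, the path of (4.1) down to $\lambda$ is computed exactly with an expected number of pivots at most*

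$$C(1+\gamma)\Big(\frac{\log N}{\eta}\Big)^{3/2}\lambda^{-2}.$$

*Proof.* As in [23], (4.1) is a Lasso with columns $(\mathsf H_{\cdot i}/\sqrt n,\sqrt\gamma\,e_i)$ and response $(T/\sqrt n,0)$. Its optimal value is at most $1/2$. Divide the columns and the level by $\sqrt{1+\gamma}$, and apply Lemma 3.4 and Theorem 3.9. ∎

For fixed $\eta$ and $\gamma$, at the customary level $\lambda\asymp\sqrt{(\log N)/n}$, this is $O(n\sqrt{\log N})$ pivots, however strongly the hidden nodes are correlated.

Finally, a sparse signal gives a count that depends only logarithmically on $\lambda$. Let $y=\mathcal A\beta^*+e$, where $\beta^*$ is supported on a set $I$ of size $s\ge1$. We use the compatibility condition [20]: for some $\kappa\in(0,1]$,

$$\kappa\|d_I\|_1\le\sqrt s\,\|\mathcal Ad\|\quad\text{whenever}\quad\|d_{I^c}\|_1\le5\|d_I\|_1. \tag{4.2}$$

For the noise, we assume that

$$\|\Pi_Le\|\le\tfrac12\lambda\sqrt{|L|}\quad\text{for all }L\subseteq[N]. \tag{4.3}$$

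If $\mathcal H=\mathbb R^n$ and $e\sim\mathcal N(0,\sigma_0^2\,\mathrm{Id})$, then (4.3) holds with probability at least $1-2/N$ once $\lambda\ge2\sigma_0(1+2\sqrt{\log N})$. Indeed, by Gaussian concentration, each nonempty $L$ violates it with probability at most $N^{-2|L|}$.

**Theorem 4.3.** *Let (A1), (4.2) and (4.3) hold, with $0<\lambda\le\lambda_{\max}$. The number of pivots of Algorithm 1 satisfies*

$$\mathbb E_\eta K(\lambda)\le C\Big(\frac{\log N}\eta\Big)^3\frac s{\kappa^2}\,\log\frac{\lambda_{\max}}\lambda.$$

*Proof.* Fix $\tau\ge\lambda$. Put $d=\beta^*-\beta(\tau)$ and $\delta=u-e/\tau=\mathcal Ad/\tau$. By (4.3), $\|\mathcal A^*e\|_\infty\le\tau/2$. On $G_\tau$, condition (2.1) gives the usual basic inequality

$$\|\mathcal Ad\|^2=\tau\langle d,\mathcal A^*u\rangle-\langle d,\mathcal A^*e\rangle\le\frac\tau2\big(5\|d_I\|_1-\|d_{I^c}\|_1\big).$$

By (4.2), $\|\delta\|\le5\sqrt s/(2\kappa)$ on $G_\tau$.

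By Lemma 3.4, almost surely $S$ is locally constant outside a finite set of levels. There $(\mathrm{Id}-\Pi_S)\tau u=(\mathrm{Id}-\Pi_S)y$ and $\Pi_S\dot u=0$. Differentiating gives

$$-\tau\dot u=(\mathrm{Id}-\Pi_S)u=\frac e\tau+v,\qquad v=(\mathrm{Id}-\Pi_S)\delta-\frac{\Pi_Se}\tau.$$

We have $|\langle h_j,v\rangle|\le1/2$ for $j\in S$, and $\|v\|\le\|\delta\|+\sqrt{|S|}/2$. Apply Lemma 3.7 with $u_0=e/\tau$. Part (ii), followed by parts (i) and (iii), gives

$$\tau\sum_i\Big(p_i+\frac1N\Big)|\langle h_i,\dot u\rangle|\le C(Y+X^2+\|\delta\|^2)\le C(1+X^2+a^2\|\delta\|^2).$$

After multiplication by $\mathbf 1_{G_\tau}$, the right-hand side has expectation at most $Ca^2s/\kappa^2$. Lemma 3.8 completes the proof. ∎

**Remark 4.4.** (i) Theorem 4.3 uses neither incoherence, as in [8], nor an upper bound on sparse eigenvalues, as in [4, 21].

(ii) All upper bounds concern the reweighted path and hold in expectation. They grow as $\lambda\to0$, so they do not bound the entire path in terms of $N$ alone.

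(iii) For a nonquadratic loss, Theorem 3.9 counts support changes. It does not bound the work needed to follow the path between them.

## 5. Conclusion

For columns of norm at most one and a nonnegative convex loss with a 1-Lipschitz gradient, random weights in $[1,1+\eta]$ give an $\ell_1$ path with $O((\eta^{-1}\log N)^{3/2}J(\lambda)/\lambda^2)$ expected pivots above the level $\lambda$. The unweighted path can have exponentially many pivots while $J(\lambda)/\lambda^2$ stays bounded. In the range of Theorem 3.11, no data-independent law of the weights gives a better order. For the penalized Lasso and $\ell_1$-$\ell_2$ models of an extreme learning machine with bounded activations and labels, all reweighted solutions above a given level can therefore be computed exactly, with an expected number of pivots that is polylogarithmic in the number of hidden nodes.
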